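# Bipartite Collisions Test Every Label-Invariant Property with Little Memory and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case price of memory and communication constraints for testing label-invariant properties of a discrete distribution. Suppose that such a property of distributions on $[n]$ can be tested at distance $\epsilon$ from $s$ samples, with no constraints. For every fixed $\eta>0$, we show that a bipartite collision tester tests it at distance $\epsilon+\eta$:

1. in one pass, with $m\gg\log^2(ns)$ bits of memory and $O((s+s^2/m)\log(ns))$ samples;
2. with $\tilde O(s/\sqrt\ell)$ bits of communication, when each machine holds $\ell\le s$ samples.

No continuity or tolerance is assumed. Both bounds are optimal in the worst case up to logarithmic factors, the second for all $\ell\ll s/\log^3 s$ and against arbitrarily interactive protocols. When $\epsilon$ is arbitrary and no loss in distance is allowed, we find a threshold at $\Theta(s^{1/3})$ bits of memory. Above it, $O(s+s^2\log(ns)/m)$ samples always suffice. Below it, some properties need $2^{\Omega(s^{1/3})}$ samples.

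## 1 Introduction

### 1.1 Background

A sample-optimal tester usually needs to see its whole sample at once. Diakonikolas, Gouleakis, Kane and Rao [DGKR19] asked what is lost when the sample cannot be stored, or is spread over many machines. For uniformity they introduced a *bipartite collision tester*, which stores a small sample and counts its collisions with a much larger one. Write $s=\Theta(\sqrt n)$ for the unconstrained sample complexity at a fixed distance. Their tester uses $O(s^2\log n/m)$ samples with $m$ bits of memory, or $O(s\sqrt{\log n/\ell})$ bits of communication with $\ell$ samples per machine.

Their analysis uses a special feature of the uniform distribution: it minimizes the collision probability. We show that the two bounds hold for *every* property that is invariant under relabeling the domain.

**Computational Models.** We use the two models of [DGKR19].

A *one-pass streaming algorithm* keeps a state of $m$ bits between consecutive samples. Its updates and its output are arbitrary randomized maps. Our lower bounds allow the updates to depend on time, while our algorithms keep their counters in memory.

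In the *distributed model*, each of an unlimited number of machines holds $\ell$ independent samples. A referee asks one-bit questions, all answers are public, and the cost is the worst-case number of answers. A protocol is *one-pass* if it never returns to a machine that it has left. Our protocols are one-pass. Our lower bounds hold without this restriction, even with public randomness.

We do not bound running time, which is not possible for an arbitrary property.

### 1.2 Our Contributions

Let $\mathcal P$ be any label-invariant property that can be tested at distance $\epsilon$ with $s$ samples.

1. **A universal tester.** A bipartite collision tester tests $\mathcal P$ at distance $\epsilon+\eta$ within the bounds stated in the abstract, with polynomial dependence on $1/\eta$ (Theorems 5, 9 and 10). The data it collects do not depend on $\mathcal P$.

2. **Matching lower bounds.** For fixed distances and $s^{\Omega(1)}\le m\le s$, uniformity is the hardest label-invariant property to stream, up to a constant factor, among those with the same sample complexity and polynomial domain size (Theorem 11). For communication, we give a property that needs $\tilde\Omega(s/\sqrt\ell)$ bits for all $\ell\ll s/\log^3s$ (Theorem 13). Consequently the second uniformity protocol of [DGKR19], which costs $\tilde O(s^2/\ell^2)$, has no universal counterpart.

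3. **A cube-root threshold.** With $m\gg s^{1/3}+\log n$ bits, the fingerprint of a sample of size $s$ can be simulated from $O(s+s^2\log(ns)/m)$ samples (Theorem 16). This preserves every label-invariant testing or estimation guarantee. With $m\ll s^{1/3}$ bits, exponentially many samples may be necessary (Theorem 12). No comparable simulation exists in the distributed model (Theorem 14).

Tables 1 and 2 collect these bounds. There, $L=\log(ns)$, and $\gg,\ll$ hide constant factors.

| Distances | Upper bound, every property | Lower bound, some property |
|---|---|---|
| Fixed $\epsilon,\eta$ | $O((s+s^2/m)L)$ if $m\gg L^2$ | $\Omega(s^2\log m/m)$ |
| Any $\epsilon$, no loss | $O(s+s^2L/m)$ if $m\gg s^{1/3}+L$ | $2^{\Omega(s^{1/3})}$ if $m\ll s^{1/3}$ |

*Table 1: Samples needed with $m$ bits of memory.*

| Distances | Upper bound, every property | Lower bound, some property |
|---|---|---|
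| Fixed $\epsilon,\eta$ | $O(s\sqrt{L/\ell}+sL/\ell+L^2)$ | $\tilde\Omega(s/\sqrt\ell)$ if $\ell\ll s/\log^3s$ |
| Any $\epsilon$, no loss | $O(s\log n)$, by sending the samples | $\Omega(s/\log s)$ if $\ell\ll s/\log s$ |

*Table 2: Communication needed with $\ell$ samples per machine.*

### 1.3 Overview of our Approach

**The Universal Tester.** We store about $a$ samples, called *anchors*, and watch for them among $R\approx s^2/a$ further samples. This gives a coarse picture of the probabilities above $1/R$, and gives the law of the number of hits per anchor to accuracy $1/\sqrt a$. We accept if some member of $\mathcal P$ is consistent with both.

Suppose that $p\in\mathcal P$ and a far distribution $q$ look alike in this sense. We splice the heavy part of $p$ onto the light part of $q$. The result $q'$ is close to $q$, so it is still far from $\mathcal P$. We then show that $s$ samples cannot tell $q'$ from $p$, which is a contradiction.

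This comparison must be accurate, since the given tester may reject even tiny perturbations of $p$. We obtain the accuracy by declaring an element of mass $x$ light *with probability* $e^{-(R-s)x}$. The expected fingerprint of the light part is then an exact rescaling of the hit-count law. Under this rescaling, a squared Hellinger error of $1/a$ becomes $O(s^2/(aR))$.

**Communication Lower Bound.** We change the probability of one symbol at a time. The effect on a protocol splits into a *local* part, caused by machines acting separately, and a remainder. We bound the remainder by the information revealed about that symbol. The local part is nearly a low-degree polynomial in the probability. Hiding heavy symbols at suitable masses bounds this polynomial at those masses, and interpolation then bounds it near zero.

**The Cube-Root Threshold.** A Poisson sample can be generated in pieces, using fresh samples for each interval of the domain. The obstacle is that the accumulated fingerprint can take $\Theta(\sqrt s)$ bits. We instead sample at twice the rate and thin each count by half. We factor this thinning exactly through a set of tags as sparse as the perfect squares, and store only the tags. The number of memory states then behaves like the number of partitions of $s$ into squares, which is $e^{\Theta(s^{1/3})}$.

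### 1.4 Related Work

**Distribution Testing.** Valiant [Val11] gave a canonical tester for weakly continuous symmetric properties. We borrow from that work the separation into heavy and light elements and the use of Poisson approximation. Its general theorem perturbs both the YES and the NO instances, so its benchmark is a *tolerant* problem. That benchmark can be much larger than $s$: for uniformity it is $\Theta(n/\log n)$ [VV11] rather than $\Theta(\sqrt n)$.

The exponent $1/3$, and local polynomial expansions of Poisson probabilities, appear in the analysis of unified estimators for symmetric properties [HJW18, HS21]. In particular, Han and Shiragur [HS21] reduce a union bound over fingerprints from $e^{O(\sqrt s)}$ to $e^{O(s^{1/3+c})}$. That is a covering argument, and it does not provide an encoding that can be maintained in a stream.

**Inference with Limited Memory and Communication.** The closest general result is due to Chien, Ligett and McGregor [CLM10]. Within Valiant's framework, they turn sample complexity $f$ into a streaming algorithm with $f^2\,2^{O(\sqrt{\log n})}/m$ samples. For one unknown distribution, we remove the continuity assumption, compete with non-tolerant testers, and reduce the overhead to a single logarithm.

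The later results we know of treat particular problems:

- uniformity and closeness [Mei21, CY24];
- shape restrictions [RV23];
- multi-pass lower bounds for uniformity [LL25];
- entropy [ABIS19, AMNW22, LH26].

Estimating the mass of a stored sample from its recurrences, as we do for heavy elements, comes from [ABIS19, AMNW22].

Our communication lower bounds use the direct sum and rectangle arguments of information complexity [BJKS04, BGMNW16], together with the perturbation of [Pan08]. The interpolation step is a form of moment matching [Val11, WY16]. The nontrivial communication lower bounds of [DGKR19] are for one-pass protocols.

### 1.5 Organization

Section 2 fixes notation. Section 3 presents the universal tester and its two implementations. Section 4 proves the lower bounds. Section 5 gives the cube-root simulation, and Section 6 lists open problems.

## 2 Preliminaries

**Notation.** We write $\mathrm{poi}(\lambda,k)=e^{-\lambda}\lambda^k/k!$ and $z^{\pm}=\max(\pm z,0)$. The symbol $\log$ denotes the base 2 logarithm, and information is measured in nats.

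For a nonnegative vector $x$, let $x_A$ be its restriction to $A$, and let $n_x(t)=|\{j:x_j>t\}|$. The *sorted distance* is
$$d(x,y)=\int_0^\infty|n_x(t)-n_y(t)|\,dt .$$
It equals the least $\ell_1$ distance between rearrangements of $x$ and $y$, after padding with zeros. It is subadditive under concatenation.

**Definition 1.** A set $\mathcal P$ of distributions on $[n]$ is *label-invariant* if it is closed under permutations of $[n]$. A distribution $q$ is *$\epsilon$-far* if $\|p-q\|_1\ge\epsilon$ for all $p\in\mathcal P$. A *tester at distance $\epsilon$* accepts every member of $\mathcal P$ and rejects every $\epsilon$-far distribution, each with probability at least $2/3$.

The *fingerprint* $F_s(x)$ is the random multiset of nonzero values among independent variables $\mathrm{Poi}(sx_j)$. From $F_s(p)$ one can generate $\mathrm{Poi}(s)$ samples of a uniformly relabeled copy of $p$. Since $\Pr[\mathrm{Poi}(10k)<k]\le0.01$ for $k\geq 1$, we obtain a standard fact.

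**Fact 2.** A tester for a label-invariant property that uses $s/10$ samples can be run on $F_s$, with error larger by at most $0.01$. In particular, $d_{TV}(F_s(p),F_s(q))\ge0.3$ whenever $p\in\mathcal P$ and $q$ is $\epsilon$-far.

We also need multivariate Poisson approximation, in the form used in [Val11].

**Fact 3** ([Roo99]). Let $Z_j$ be independent random vectors, where $Z_j$ is the $k$-th unit vector with probability $\pi_{jk}$ and is zero otherwise. Put $\lambda_k=\sum_j\pi_{jk}$. Then
$$d_{TV}\Big(\sum_jZ_j,\ \bigotimes_k\mathrm{Poi}(\lambda_k)\Big)=O\Big(\sum_{k:\lambda_k>0}\frac{\sum_j\pi_{jk}^2}{\lambda_k}\Big).$$

The constant is absolute, so the bound extends to countably many coordinates by taking limits.

## 3 Communication and Memory Efficient Testing of Label-Invariant Properties

### 3.1 Universal Testing via Bipartite Collisions

**Definition 4.** A *bipartite tester of size $h$ and length $b$* first draws samples called anchors. Each anchor has a prescribed positive integer quota, and the quotas sum to at most $h$. The tester then draws $b$ further samples. For each anchor, it records the positions of its first occurrences among them, up to its quota. The output is a randomized function of these positions.

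Throughout this section, $n\ge2$, $0<\eta\le1$ and $L=\log(ns/\eta)$. We fix a small absolute constant $\kappa>0$ and then a large absolute constant $C$.

**Theorem 5.** *Let $\mathcal P$ be a label-invariant property that can be tested at distance $\epsilon$ with $s$ samples. For every integer $a$ with $C/\eta^2\le a\le s+2C/\eta^2$, there is a bipartite tester for $\mathcal P$ at distance $\epsilon+\eta$ of size $O(a+L/\eta^4)$ and length $O((s^2/a+sL)/\eta^5)$.*

We replace $s$ by $10s$, so that Fact 2 applies. Set
$$R=C\Big(\frac{s^2}{a\eta^2}+(s+a)\log(s+a)\Big),\qquad r=\frac Rs,\qquad\theta=\frac{\kappa\eta}R,\qquad\varphi(x)=e^{-(R-s)x}.$$
The *summary* of $p$ consists of the function $n_p$ on $[\theta,1]$ and the numbers
$$u_k(p)=\sum_jp_j\,\mathrm{poi}(Rp_j,k)\quad(k\ge0),\qquad v(p)=\frac1R\sum_j\big(1-\varphi(p_j)\big).$$
We compare summaries, whether true or estimated, by the pseudometrics
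$$\rho(p,q)^2=\big(v(p)-v(q)\big)^2+\sum_{k\ge0}4^{-k}\Big(\sqrt{u_k(p)}-\sqrt{u_k(q)}\Big)^2,\qquad d_\theta(p,q)=\int_\theta^1|n_p-n_q| .$$

> **Algorithm** Universal-Bipartite-Tester
>
> Input: Samples from a distribution $q$ on $[n]$.
>
> Output: "YES" if $q\in\mathcal P$; "NO" if $q$ is $(\epsilon+\eta)$-far.
>
> 1. Compute an estimate $\hat S$ of the summary of $q$, using Lemma 6.
> 2. Return "YES" if some $p\in\mathcal P$ has $\rho(\hat S,p)\le20/\sqrt a$ and $d_\theta(\hat S,p)\le\kappa\eta$. Otherwise return "NO".

**Lemma 6.** *Within the size and length of Theorem 5, one can compute $\hat S$ such that $\rho(\hat S,q)\le20/\sqrt a$ and $d_\theta(\hat S,q)\le\kappa\eta$ with probability at least $0.9$.*

*Proof.* Suppose for now that the second sample is infinite, and assign its elements the arrival times of an independent rate-one Poisson process. These times can be generated afterwards from the recorded positions. Different symbols $j$ then arrive according to independent Poisson processes of rates $q_j$. Let $\tau_{j,k}$ be the $k$-th arrival time of $j$.

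Let $\xi_j$ be a function of the process of symbol $j$. Its average over $g$ anchors has mean $\sum_jq_j\mathbf E\xi_j$. By the law of total variance, its variance is at most
$$\frac1g\sum_jq_j\mathbf E\xi_j^2+\sum_jq_j^2\,\mathbf E\xi_j^2.\tag{1}$$

*Estimating $v$.* Use $a$ anchors of quota 1, and take $\xi_j=\min(\tau_{j,1},R-s)/R\in[0,1]$. Then $\mathbf E\xi_j=(1-\varphi(q_j))/(Rq_j)$. The average is unbiased for $v(q)$ and has variance at most $1/a+1/R\le2/a$.

*Estimating $u_k$.* For $k\le\log a$, use $\lceil a2^{-k}\rceil$ anchors of quota $k+1$. These quotas sum to $O(a)$. Let $\xi_j$ indicate that $j$ arrives exactly $k$ times by time $R$. If $q_j>1/a$, then
$$\mathbf E\xi_j\le2^ke^{-Rq_j/2}\le a^{-2}.$$
By (1), the average $\hat u_k$ has variance at most $\alpha u_k+\alpha^2$, where $\alpha=2^{k+1}/a$. We have $(\sqrt x-\sqrt y)^2\le\min\{(x-y)^2/y,\ |x-y|\}$. Using the first bound when $u_k\ge\alpha$ and the second otherwise gives
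$$\mathbf E\big(\sqrt{\hat u_k}-\sqrt{u_k}\big)^2\le2\alpha .$$
For $k>\log a$, put $\hat u_k=0$. Altogether $\mathbf E\rho(\hat S,q)^2\le12/a$, so the first guarantee fails with probability at most $0.03$.

*Estimating $n_q$.* Let $f_z(t)=\mathbf 1\{z>t\}/z$. Then
$$n_q=\mathbf E_{j\sim q}f_{q_j},\qquad\int_0^\infty|f_z-f_{z'}|=\frac{2|z-z'|}{\max(z,z')} .$$
Use $g$ anchors of quota $k_0$, and average $f_{\hat q_j}$ over the anchors $j$, where $\hat q_j=k_0/\tau_{j,k_0}$. Using $\hat q_j$ in place of $q_j$ costs at most $2\mathbf E|1-q_j\tau_{j,k_0}/k_0|\le2/\sqrt{k_0}$ in expected $L^1$ error. By Cauchy–Schwarz, the sampling of the anchors costs at most
$$\frac1{\sqrt g}\int_\theta^1\big(\mathbf Ef_{q_j}(t)^2\big)^{1/2}dt\le\frac1{\sqrt g}\Big(\int_\theta^1\frac{dt}t\Big)^{1/2}\Big(\mathbf E\int_0^\infty tf_{q_j}(t)^2dt\Big)^{1/2}=\sqrt{\frac{\ln(1/\theta)}{2g}} .$$
Thus $k_0=O(\eta^{-2})$ and $g=O(L\eta^{-2})$ give the second guarantee with probability $0.99$.

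Finally, $f_{\hat q_j}$ vanishes on $[\theta,1]$ when $\tau_{j,k_0}\ge k_0/\theta$. So no estimator uses an arrival after time $k_0/\theta\ge R$. With probability $0.99$, the first $\lceil2k_0/\theta\rceil=O(R/\eta^3)$ samples cover this period. ∎

**Completeness Analysis.** If $q\in\mathcal P$ and the guarantees of Lemma 6 hold, then $p=q$ passes Step 2.

**Soundness Analysis.** We first compare the fingerprints of vectors with small entries. Define
$$M_k(x)=\sum_j\mathrm{poi}(sx_j,k),\qquad H(M,M')^2=\sum_{k\ge2}\Big(\sqrt{M_k}-\sqrt{M_k'}\Big)^2 .$$
The sum omits $k=1$, which the tester cannot estimate accurately enough. Equality of total mass will control that term.

**Lemma 7.** *Let $x,y$ be nonnegative vectors with equal sums and entries at most $\beta/s$, where $\beta\le1/2$. Then*
$$d_{TV}(F_s(x),F_s(y))=O\big(\beta+H(M(x),M(y))\big).$$

*Proof.* Write $M=M(x)$, $M'=M(y)$ and $H=H(M,M')$. Since $\mathrm{poi}(sx_j,k)\le\beta^k$, Fact 3 shows that the multiplicities in $F_s(x)$ are within $O(\beta)$ of independent $\mathrm{Poi}(M_k)$ variables. The same holds for $y$.

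The two Poisson products have Hellinger affinity $e^{-\Sigma/2}$, where $\Sigma=\sum_{k\ge1}(\sqrt{M_k}-\sqrt{M_k'})^2$. Their total variation distance is therefore at most $\sqrt\Sigma$.

Equality of the sums gives $\sum_kkM_k=\sum_kkM_k'$. Also $M_k\le M_1/k!$, and likewise for $M'$. By Cauchy–Schwarz,
$$|M_1-M_1'|\le\sum_{k\ge2}k|M_k-M_k'|\le H\Big(2\sum_{k\ge2}k^2(M_k+M_k')\Big)^{1/2}\le H\sqrt{10(M_1+M_1')} .$$
Hence $\Sigma\le11H^2$. ∎

The next lemma is the main step.

**Lemma 8 (Splicing).** *Suppose that $\rho(p,q)\le40/\sqrt a$ and $d_\theta(p,q)\le2\kappa\eta$. Then there is a distribution $q'$ on $[n]$ with*
$$d(q,q')\le\eta\qquad\text{and}\qquad d_{TV}(F_s(p),F_s(q'))\le0.1 .$$

*Proof.* In this proof, implied constants depend on neither $\kappa$ nor $C$. Our parameters satisfy
$$a^{-1/2}\le\eta/\sqrt C,\qquad s/(ra)\le\eta^2/C,\qquad r\ge C\log(s+a).$$

*Step 1: Consequences of the hypotheses.* Sort $p$ and $q$ in the same order, so that $d_\theta(p,q)=\sum_j|\max(p_j,\theta)-\max(q_j,\theta)|$. The function $\psi(x)=x(1-\varphi(x))$ is increasing and 2-Lipschitz, and $\psi(x)\le Rx^2$. Since $\psi(x)=\psi(\max(x,\theta))+\psi(\min(x,\theta))-\psi(\theta)$,
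$$\Gamma:=\sum_j|\psi(p_j)-\psi(q_j)|\le2d_\theta(p,q)+2R\theta\le6\kappa\eta.\tag{2}$$
Our choice of $\varphi$ gives the exact identities
$$w(p):=\sum_jp_j\varphi(p_j)=\sum_{k\ge0}r^{-k}u_k(p),\qquad\bar M_k(p):=\sum_j\varphi(p_j)\,\mathrm{poi}(sp_j,k)=\frac{s}{k\,r^{k-1}}\,u_{k-1}(p).$$
Because $u_k\le1$ and $r\ge8$, they imply
$$|w(p)-w(q)|=O(a^{-1/2}),\qquad H(\bar M(p),\bar M(q))^2\le\frac{4s}r\rho(p,q)^2=O(1/C).\tag{3}$$

Two cases are now immediate. If $n\le4R$, then $d(p,q)\le d_\theta(p,q)+n\theta\le\eta$. If $w(p)\le\eta/4$, then $d(p,q)\le\Gamma+w(p)+w(q)\le\eta$. In either case we take $q'=p$. From now on, assume that $n>4R$ and $w(p)>\eta/4$.

*Step 2: Choosing the light elements.* Let $U_j$ be independent and uniform on $[0,1]$, and put
$$A=\{j:U_j\le\varphi(p_j)\},\qquad B=\{j:U_j\le\varphi(q_j)\}.$$
We claim that each of the following holds with probability at least $0.95$.

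- (a) $d(p_{A^c},q_{B^c})=O(\kappa\eta)$.
- (b) $\big||A^c|-|B^c|\big|=O(R/\sqrt a)$ and $|B|\ge n/2$.
- (c) Both $p(A)$ and $q(B)$ are within $O(a^{-1/2})$ of $w(p)$.
- (d) Every entry of $p_A$ and of $q_B$ is at most $\kappa/s$.
- (e) $H(M(p_A),M(q_B))=O(\sqrt\kappa)$.
- (f) $\sum_{k\ge2}4^kM_k(q_B)=O(s/r)$.

For (a), a direct calculation gives $\mathbf E\big|p_j\mathbf 1\{j\notin A\}-q_j\mathbf 1\{j\notin B\}\big|=|\psi(p_j)-\psi(q_j)|$. Apply (2) and Markov's inequality.

For (b), $|A^c|$ has mean $Rv(p)\le R$ and variance at most $R$, and similarly for $|B^c|$. Apply Chebyshev's inequality, using $|v(p)-v(q)|\le40/\sqrt a$ and $a\le R<n/4$.

For (c), $p(A)$ has mean $w(p)$ and variance at most $\sum_jp_j^2\varphi(p_j)\le1/(R-s)\le1/a$. The same holds for $q(B)$ with mean $w(q)$. Apply (3).

For (d), the expected number of larger entries in each vector is at most $(s/\kappa)e^{-(r-1)\kappa}\le\kappa$.

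For (e), write $M_k(p_A)=X_k+Y_k$, where $X_k$ comes from the entries that are at most $\kappa/s$. Then $\mathbf{Var}X_k\le\kappa^k\,\mathbf EX_k$, and $\sum_k\mathbf EY_k\le\kappa$ by the calculation for (d). The triangle inequality in $\mathbb R^2$ gives
$$\Big(\sqrt{M_k(p_A)}-\sqrt{\bar M_k(p)}\Big)^2\le\big(\sqrt{X_k}-\sqrt{\mathbf EX_k}\big)^2+Y_k+\mathbf EY_k .$$
So $\mathbf EH(M(p_A),\bar M(p))^2\le\sum_{k\ge2}\kappa^k+2\kappa\le3\kappa$, and likewise for $q$. Now use Markov's inequality and (3).

For (f), the expectation is at most $\sum_{k\ge2}4^ksr^{1-k}=O(s/r)$.

Fix $A$ and $B$ for which (a)–(f) all hold.

*Step 3: Repairing the size and the mass.* Delete the $(|A^c|-|B^c|)^+$ smallest entries of $q_B$. By (b), they form an $O(a^{-1/2})$ fraction of its entries. The functions $z$ and $\mathrm{poi}(sz,k)$, for $k\ge1$, are nonnegative and increasing on $[0,1/s]$. So the deletion multiplies the total mass, and each $M_k$, by a factor $1-O(a^{-1/2})$.

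Rescale the remaining entries to have sum $p(A)$, and call the result $y$. Put $\delta=1/(\eta\sqrt a)\le C^{-1/2}$. By (c) and $w(p)>\eta/4$, the scaling factor is $1\pm O(\delta)$, and $d(y,q_B)=O(a^{-1/2})$. The entries of $y$ are at most $2\kappa/s$, and $M_k(y)=e^{\pm O(k\delta)}M_k(q_B)$. For small $\delta$ we have $|e^{\pm O(k\delta)}-1|=O(2^k\delta)$. Thus (f) gives
$$H(M(y),M(q_B))^2=O(\delta^2s/r)=O(1/C).\tag{4}$$

*Step 4: The splice.* Let $q'$ be the concatenation of $p_{A^c}$ and $y$. It has total mass 1 and at most $n$ entries, so it is a distribution on $[n]$ after padding. By (a),
$$d(q,q')=O(\kappa\eta+a^{-1/2})\le\eta .$$
The vectors $p$ and $q'$ share the part $p_{A^c}$. By Lemma 7, (e) and (4),
$$d_{TV}(F_s(p),F_s(q'))\le d_{TV}(F_s(p_A),F_s(y))=O\big(\sqrt\kappa+C^{-1/2}\big)\le0.1 .\qquad∎$$

Now let $q$ be $(\epsilon+\eta)$-far, and suppose that the guarantees of Lemma 6 hold. If the algorithm accepts, then some $p\in\mathcal P$ satisfies the hypotheses of Lemma 8. The resulting $q'$ is $\epsilon$-far, because $\mathcal P$ is label-invariant. The pair $p,q'$ then contradicts Fact 2. This proves soundness, and with it Theorem 5.

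### 3.2 Memory Efficient Testing

**Theorem 9.** *Let $\mathcal P$ be as in Theorem 5, and let $m$ be at least a sufficiently large multiple of $L^2/\eta^4$. Then $\mathcal P$ can be tested at distance $\epsilon+\eta$ in one pass, with $m$ bits of memory and*
$$O\big((s+s^2/m)\,L/\eta^5\big)$$
*samples.*

*Proof.* A bipartite tester reads at most $h+b$ samples. Its anchors, recorded positions and counter occupy $O(h\log(nhb))$ bits. Apply Theorem 5 with $a=\lceil C/\eta^2+\min(s,cm/L)\rceil$, for a small constant $c$. Then $\log(nhb)=O(L)$, and both bounds follow. ∎

### 3.3 Distributed Testing

**Theorem 10.** *Let $\mathcal P$ be as in Theorem 5. With $\ell$ samples per machine, a one-pass protocol tests $\mathcal P$ at distance $\epsilon+\eta$ using*
$$O\Big(\big(s\sqrt{L/\ell}+sL/\ell+L^2\big)/\eta^5\Big)$$
*bits of communication.*

*Proof.* The first machines reveal the anchors. The referee then visits $\lceil b/\ell\rceil$ new machines in order. Each announces the anchor index and position of every hit that falls within an unfilled quota, and then signals that it has finished. There are at most $h$ announcements, so the cost is $O(h\log(nhb)+b/\ell)$. Apply Theorem 5 with $a=\lceil C/\eta^2+s/\sqrt{\ell L}\rceil$. ∎

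## 4 Communication and Memory Lower Bounds

In this section $n$ is sufficiently large, and $c$ denotes a small positive absolute constant.

### 4.1 Memory Lower Bounds

Uniformity can be tested at distance $\epsilon$ with $O(\sqrt n/\epsilon^2)$ samples [Pan08, VV14]. The next theorem therefore shows that Theorem 9 is tight, including its logarithm, for fixed $\eta$ and $s^{\Omega(1)}\le m\le s$. The argument is that of [DGKR19], with a sub-Gaussian estimate that keeps the logarithm over a wider range of $m$.

**Theorem 11.** *For even $n$ and $m\ge2$, a one-pass uniformity tester at distance $1$ with $m$ bits of memory needs $N=\Omega(n\log m/m)$ samples.*

*Proof.* Write the domain as $[k]\times\{\pm1\}$. The alternative is uniform on $\{(j,Y_j):j\in[k]\}$, for independent random signs $Y_j$. We may assume that $N<k/\sqrt m$, so that $\Lambda=\ln(k/N)\ge\frac12\ln m$.

Work under the alternative, and let $M$ be the state at some fixed time. Let $V_j=Y_j$ if index $j$ has appeared so far, and $V_j=0$ otherwise. Then $\mu:=\mathbf E[Y\mid M]=\mathbf E[V\mid M]$.

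Any $i$ specified indices all appear with probability at most $(N/k)^i$. Expanding a product therefore gives
$$\mathbf Ee^{\langle z,V\rangle}\le\prod_j\big(1+e^{-\Lambda}(\cosh z_j-1)\big)\le e^{2\|z\|_2^2/\Lambda}.$$
For the last step, bound a factor by $e^{|z_j|}$ if $|z_j|\ge\Lambda/2$, and use $\cosh z_j-1\le z_j^2e^{|z_j|}/2$ otherwise.

The variational formula for relative entropy, applied given $M$ with $z=\Lambda\mu/4$, yields
$$\mathbf E\|\mu\|_2^2\le8I(V;M)/\Lambda\le8m/\Lambda .$$
Given $M$, the next sample has $\chi^2$-divergence $\|\mu\|_2^2/k$ from uniform. By the chain rule and data processing, the relative entropy between the two laws of the final state is at most $8Nm/(k\Lambda)$. For a tester it must be $\Omega(1)$. ∎

**Theorem 12.** *For even $n$, there are $\epsilon=\Theta(1/n)$ and a label-invariant property on $[n]$ that can be tested at distance $\epsilon$ with $s=O(n^3)$ samples, but for which every one-pass tester at distance $2\epsilon$ with $m\le cn$ bits needs $2^{cn}$ samples.*

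*Proof.* Take a code $\mathcal C\subseteq\{0,1\}^{n/2}$ with $2^{\Omega(n)}$ words and minimum distance at least $n/8$. For $z\in\mathcal C$, define
$$p^z_{2i-1}=\frac{8i-4+z_i}{2n(n+1)},\qquad p^z_{2i}=\frac{8i-z_i}{2n(n+1)} .$$
These distributions are all increasing. So distinct ones have sorted distance at least $2\epsilon:=1/(8(n+1))$.

For $S\subseteq\mathcal C$, let $\mathcal P_S$ consist of all relabelings of the $p^z$ with $z\in S$. Learning the distribution tests $\mathcal P_S$ with $O(n/\epsilon^2)=O(n^3)$ samples.

A streaming algorithm with $N$ samples is specified by at most $(N+2)n4^m$ probabilities. Round each of its transition laws to multiples of $1/Q$, where $Q=100(N+2)2^m$. This changes every acceptance probability by at most $0.01$, so a rounded tester for $\mathcal P_S$ still determines $S$. If $m\le cn$ and $N\le2^{cn}$, there are at most $2^{2^{4cn}}<2^{|\mathcal C|}$ rounded algorithms. Hence some $S$ has no such tester. ∎

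Theorem 12 also shows that the memory in Theorem 9 must grow polynomially in $1/\eta$.

### 4.2 Communication Lower Bounds

Both theorems below allow unrestricted interaction.

**Theorem 13.** *There is a label-invariant property on $[n]$ that can be tested with $O(\sqrt n/\epsilon^2)$ samples at every distance $\epsilon\le1$, and for which the following holds. For all $\ell\le c\sqrt n/\log^3n$, testing it at distance $1/10$ requires*
$$\Omega\Big(\frac1{\log^2n}\sqrt{\frac n{\ell+\log n}}\Big)$$
*bits of communication.*

**Theorem 14.** *The property "some symbol has probability zero" can be tested at distance $1/n$ with $O(n\log n)$ samples. For all $\ell\le cn$, testing it at distance $2/n$ requires $\Omega(n)$ bits of communication.*

Consider a protocol with $T\le n$ bits. Numbering the machines in order of first contact, we may assume that it uses only machines $1,\dots,T$. We first apply a public random permutation to the labels, which preserves correctness.

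We run this protocol on Poisson inputs. Let $\ell'$ be a large constant multiple of $\ell+\log n$. For a vector of rates $x$, machine $t$ receives $X_{tj}\sim\mathrm{Poi}(\ell'x_j)$ copies of symbol $j$, all independently. It shuffles them and keeps $\ell$, padding with uniform symbols if necessary. If $\|x\|_1\ge1/4$, this simulates samples from $x/\|x\|_1$ with total error at most $0.01$.

Let $\Pi$ consist of the transcript and the public coins. By independence, $\sum_{t,j}I(X_{tj};\Pi)\le T$. By symmetry, if $k$ coordinates of $x$ are equal to $x_j$, then
$$I_j:=\sum_tI(X_{tj};\Pi)\le T/k.\tag{5}$$

Fix $j$ and all the other rates. Let $f(\lambda)$ be the acceptance probability when $x_j=\lambda$. Let $f_t(\lambda)$ be the acceptance probability when machine $t$ receives symbol $j$ at rate $\lambda$ and no other machine receives it. The *local part* of $f$ is
$$g(\lambda)=\sum_t\big(f_t(\lambda)-f(0)\big).$$

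**Lemma 15.** *Let $0<\ell'\lambda\le1/2$, and compute $I_j$ with $x_j=\lambda$. Then*
$$|f(\lambda)-f(0)|=O\big(\sqrt{I_j}\big),\qquad|f(\lambda)-f(0)-g(\lambda)|=O(T\ell'\lambda\,I_j).$$

*Proof.* Let $\pi=1-e^{-\ell'\lambda}\le\ell'\lambda$, and put
$$r_t=\Pr[X_{tj}>0\mid\Pi],\qquad\delta_t=\frac{r_t-\pi}{1-\pi}\in[-2\pi,1].$$
By the rectangle property, the machines' inputs remain independent given $\Pi$. This has two consequences. First, every nonempty product of distinct $\delta_t$ has mean zero. Second, removing symbol $j$ from a set $S$ of machines multiplies the law of $\Pi$ by the density $\prod_{t\in S}(1-\delta_t)$.

Put $\Phi=\prod_t(1-\delta_t)$ and $\Phi_t=\prod_{t'\ne t}(1-\delta_{t'})$. The two quantities in the lemma are at most $\mathbf E|1-\Phi|$ and $\mathbf E|G|$ respectively, where
$$G=1-\Phi-\sum_t\delta_t\Phi_t .$$
Define
$$A=\sum_t\delta_t,\qquad V=\sum_t\delta_t^2,\qquad J=\sum_t\min\{\delta_t^2/\pi,\ |\delta_t|\}.$$
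The binary relative entropy of $r_t$ from $\pi$ is at least $(\sqrt{r_t}-\sqrt\pi)^2=\Omega(\min\{\delta_t^2/\pi,|\delta_t|\})$. Therefore
$$\mathbf EA^2=\mathbf EV\le\mathbf EJ=O(I_j).$$
We will repeatedly use that $\mathbf E|Z|=2\mathbf EZ^-$ when $\mathbf EZ=0$.

Let $e=\Phi-(1-A)$. If $V\le1/4$, then $\Phi\ge\exp(-A-V)\ge1-A-V$. If $V>1/4$, then $e\ge-1-|A|\ge-8V-A^2$. In both cases $e^-\le8V+A^2$. Since $\mathbf Ee=0$, we get $\mathbf E|e|=O(I_j)$. So $\mathbf E|1-\Phi|=O(\sqrt{I_j}+I_j)$, which proves the first claim because $|f(\lambda)-f(0)|\le1$.

For the second claim we show that $\mathbf E|G|=O(T\pi I_j)$.

**Case I: $T\pi>1$.** Let $e_t=\Phi_t-(1-A+\delta_t)$. Substituting $\delta_t=r_t-\pi(1-\delta_t)$ and $\sum_tr_t=T\pi+(1-\pi)A$ gives
$$G=1+(T\pi-1)\Phi-\sum_tr_t\Phi_t=(1-\pi)(A^2-V)+(T\pi-1)e-\sum_tr_te_t .$$
The first two terms on the right have expected absolute value $O(T\pi I_j)$.

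The last sum has mean zero. If $A\ge2$, then every $e_t$ is nonnegative. If $A<2$, then $\sum_tr_t\le T\pi+2$, and the argument used for $e$ gives $e_t^-\le10V+2A^2$. So this sum also has expected absolute value $O(T\pi I_j)$.

**Case II: $T\pi\le1$.** For a set $S$ of machines and $i\in\{1,2\}$, let $G_i(S)$ be the polynomial in $(\delta_t)_{t\in S}$ that gives the probability of at least $i$ successes in independent trials with success probabilities $\delta_t$. Then $G=G_2([T])$. Take $S=\{t:\delta_t>2\pi\}$. We have the polynomial identity
$$G=G_2(S)+\big(G_1(S)-G_2(S)\big)G_1(S^c)+\big(1-G_1(S)\big)G_2(S^c).$$
The three coefficients that involve $S$ are true probabilities, and $G_1(S)-G_2(S)\le\sum_{t\in S}\delta_t\le J$.

Let $\sigma=\sum_{t\notin S}|\delta_t|\le2T\pi\le2$. Inclusion–exclusion gives $|G_i(S^c)|=O(\sigma^i)$, and Cauchy–Schwarz gives $\sigma^2\le2T\pi J$. Hence $G^-=O(T\pi J)$. Since $\mathbf EG=0$, the claim follows. ∎

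*Proof of Theorem 14.* A $1/n$-far distribution gives every symbol mass at least $1/(2n)$. So it suffices to draw $O(n\log n)$ samples and reject if every symbol appears.

The uniform distribution is $2/n$-far. Set all rates to $1/n$, and then change one of them to zero. By (5) and Lemma 15, the acceptance probability changes by $O(\sqrt{T/n})$. It must change by at least $0.3$. ∎

*Proof of Theorem 13.* Set
$$D=\lceil4\log n\rceil,\qquad K=\frac{\sqrt n}{\log n},\qquad B=\lfloor K/D^3\rfloor,\qquad y_i=\frac{i^2}K\quad(1\le i\le D).$$
Let $x^*$ have $B$ coordinates of rate $y_i$ for each $i$. We call these coordinates *spikes*. All other coordinates have rate $\lambda_0=1/n$. There are $o(n)$ spikes, and their total rate is at most 1. Our property consists of the relabelings of $p^*=x^*/\|x^*\|_1$. Under $p^*$, every spike has mass at least $1/(2K)$, every symbol has mass at least $1/(2n)$, and the non-spikes have total mass at least $1/3$.

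*Sample complexity.* With $O(K\log n/\epsilon^2)$ samples, all empirical frequencies satisfy $|\hat p_j-p_j|\le\frac\epsilon{100}\max(p_j,\frac1{2K})$ with probability $0.99$. Reject unless some set $S$ can be matched bijectively to the spikes so that each $\hat p_j$ is within a factor $1\pm\epsilon/100$ of the mass of its partner.

If $p$ has the property, then $S$ exists and is its set of spikes. Whenever $S$ exists, the matched masses differ by at most $\epsilon/20$ in total. In that case $p(S^c)\ge1/4$, and the distance from $p$ to the property is at most $\epsilon/10$ plus the distance from $p(\cdot\mid S^c)$ to uniform. A uniformity test on $S^c$ at distance $\epsilon/2$ completes the tester.

*Hybrids.* Take $\lfloor n/2\rfloor$ non-spikes. One at a time, replace the rate of each by an independent uniform element of $\{0,2\lambda_0\}$. With probability $0.99$, the final vector has at least $n/5$ zeros, and its normalization is then $1/10$-far. So the acceptance probability changes by at least $1/4$ over the whole sequence.

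Consider step $j$, and condition on the earlier choices. The change at this step is half of $f(2\lambda_0)-2f(\lambda_0)+f(0)$. Let $k_j$ be one plus the number of earlier coordinates set to $2\lambda_0$, so that $\mathbf E[1/k_j]\le2/j$. At least $n/4$ coordinates always have rate $\lambda_0$. By (5) and Lemma 15,
$$|f(2\lambda_0)-2f(\lambda_0)+f(0)|\le|g(2\lambda_0)-2g(\lambda_0)|+O\Big(\frac{T^2\ell'}{nk_j}\Big).\tag{6}$$

*The local part.* Our assumption on $\ell$ gives $\ell'y_D\le1/2$. We may therefore apply (5) and Lemma 15 with the current coordinate set to $y_i$, a rate that it shares with $B$ spikes. This gives
$$|g(y_i)|\le1+O(T^2\ell'y_i/B).$$
Each $f_t(\lambda)$ has the form $\sum_kc_k\,\mathrm{poi}(\ell'\lambda,k)$ with $c_k\in[0,1]$. Its $k$-th Taylor coefficient at zero is thus at most $(2\ell')^k/k!$ in absolute value. So on $[0,y_D]$, the function $g$ is within $T2^{-D}\le n^{-3}$ of its degree-$D$ Taylor polynomial $\tilde g$.

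Since $\tilde g(0)=0$, Lagrange interpolation at $y_1,\dots,y_D$ gives
$$\tilde g(\lambda)=\lambda\sum_{i=1}^D\frac{\tilde g(y_i)}{y_i}\mathcal L_i(\lambda),\qquad\mathcal L_i(\lambda)=\mathcal L_i(0)\prod_{k\ne i}\Big(1-\frac\lambda{y_k}\Big).$$
Here
$$|\mathcal L_i(0)|=\prod_{k\ne i}\frac{k^2}{|k^2-i^2|}=\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le2,$$
so $|\mathcal L_i'|\le2\sum_k1/y_k\le4K$ on $[0,y_1]$. As $2\lambda_0\le y_1$, it follows that
$$|\tilde g(2\lambda_0)-2\tilde g(\lambda_0)|\le\frac{8K}{n^2}\sum_i\frac{|\tilde g(y_i)|}{y_i}=O\Big(\frac{K^2+D^4T^2\ell'}{n^2}\Big).$$

Averaging (6) over the earlier choices and summing over the steps now yields
$$\frac14\le O\Big(\frac{K^2}n+\frac{D^4T^2\ell'}n+\frac1{n^2}\Big).$$
Since $K^2/n=o(1)$, we conclude that $T=\Omega(\sqrt{n/\ell'}/D^2)$. ∎

## 5 Memory Efficient Testing without Loss in Distance

We now show that the memory threshold of Theorem 12 is tight up to a constant factor.

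**Theorem 16.** *Let $m$ be at least a sufficiently large multiple of $s^{1/3}+\log n$. There is a one-pass algorithm with $m$ bits of memory and*
$$O\big(s+s^2\log(ns)/m\big)$$
*samples whose output is within total variation distance $0.01$ of $F_s(p)$, for every distribution $p$ on $[n]$. Consequently, every label-invariant property that can be tested at distance $\epsilon$ with $s$ samples can be tested at the same distance within these bounds.*

The main ingredient is an exact factorization of binomial thinning.

**Lemma 17.** *There are a countable set of tags with weights $W\ge1$, a randomized encoder from positive integers to tags, and a randomized decoder from tags to nonnegative integers, such that:*

1. *decoding the encoding of $x$ gives exactly $\mathrm{Bin}(x,1/2)$;*
2. *the encoding of $x$ has expected weight $O(x)$;*
3. *the number of tags of weight at most $z$ is $O(\sqrt z)$.*

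*Proof.* Let $P_y(x)=2^{-x}\binom xy$, which is an entire function of $x$. For integers $g,t\ge1$, define
$$I_g=\{g^2,\dots,g^2+2g\},\qquad S_{g,t}=\{y\in\mathbb Z_{\ge0}:(t-1)g\le|y-g^2/2|<tg\}.$$
For each pair $(g,t)$, put $w=\lfloor g/(200t)\rfloor$ and split $I_g$ into $O(t)$ blocks of at most $w+1$ consecutive integers. In a block with least element $x_0$, write $x=x_0+w\xi$ with $\xi\in[0,1]$, taking $\xi=0$ if $w=0$.

We claim that for $x$ in this block and $y\in S_{g,t}$,
$$P_y(x)=P_y(x_0)\Big(1+\sum_{i\ge1}\gamma_i(y)\xi^i\Big),\qquad\text{with real }|\gamma_i(y)|\le2\cdot8^{-i}.\tag{7}$$
If $w=0$, take $\gamma_i=0$. Otherwise $t\le g/200$, so $y\le3x_0/4$ and $|y-x_0/2|\le2tg$. Comparison with an integral gives
$$\Big|\sum_{k=0}^{y-1}\frac1{x_0-k}-\ln2\Big|\le\frac{4|y-x_0/2|+4}{x_0}\le\frac{12t}g,\qquad\sum_{k=0}^{y-1}\frac1{(x_0-k)^2}\le\frac{12}{g^2}.$$
For complex $z$ we have $|1+z|\le\exp(\mathrm{Re}\,z+|z|^2/2)$. So for complex $\zeta$ with $|\zeta|\le8w\le g/(25t)$,
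$$\Big|\frac{P_y(x_0+\zeta)}{P_y(x_0)}\Big|=\Big|2^{-\zeta}\prod_{k=0}^{y-1}\Big(1+\frac\zeta{x_0-k}\Big)\Big|\le\exp\Big(\frac{12}{25}+\frac6{625}\Big)<2 .$$
Cauchy's estimates now give (7).

Next we rewrite (7) as a sum of nonnegative products $\alpha(x)\beta(y)$, with the following terms.

| Type | $\alpha(x)$ | $\beta(y)$ |
|---|---|---|
| $i=0$ | $1$ | $P_y(x_0)\big(1-\sum_{k\geq 1}\gamma_k(y)^-\big)$ |
| $(i,+)$, $i\ge1$ | $\xi^i$ | $P_y(x_0)\,\gamma_i(y)^+$ |
| $(i,-)$, $i\ge1$ | $1-\xi^i$ | $P_y(x_0)\,\gamma_i(y)^-$ |

A tag consists of $g$, $t$, a block and a type, and its weight is $g^22^{t+i}$. Extend its $\alpha$ by zero outside the block, and its $\beta$ by zero outside $S_{g,t}$. Discard the tags with $\beta\equiv0$.

Every pair $x\ge1$, $y\ge0$ determines a unique $g$, $t$ and block. Hence $P_y(x)=\sum_{\text{tags}}\alpha(x)\beta(y)$. The encoder picks a tag with probability $\alpha(x)\|\beta\|_1$, and the decoder outputs $y$ with probability $\beta(y)/\|\beta\|_1$. This proves item 1.

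By (7), $P_y(x)\ge\frac57P_y(x_0)$. For $x\in I_g$, the tag therefore has indices $t,i$ with probability at most
$$3\cdot8^{-i}\Pr[\mathrm{Bin}(x,1/2)\in S_{g,t}]\le6\cdot8^{-i}\exp\big(-\tfrac23((t-2)^+)^2\big),$$
by Hoeffding's inequality and $x\le3g^2$. The expected weight is thus $O(g^2)=O(x)$, which is item 2.

Finally, the number of tags of weight at most $z$ is at most $\sum_{t,i}O(t)\sqrt{z2^{-t-i}}=O(\sqrt z)$. ∎

**Lemma 18.** *For $S\ge1$, there are at most $e^{O(S^{1/3})}$ multisets of tags with total weight at most $S$.*

*Proof.* We use the usual generating function bound for partitions. By item 3, the $i$-th lightest tag has weight at least $ci^2$. For any $\lambda>0$, the logarithm of the number of multisets is at most
$$\lambda S-\sum_{i\ge1}\ln\big(1-e^{-\lambda ci^2}\big)\le\lambda S-\int_0^\infty\ln\big(1-e^{-\lambda cz^2}\big)dz=\lambda S+O(\lambda^{-1/2}).$$
Take $\lambda=S^{-2/3}$. ∎

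Let $k=\lfloor cm/\log(ns)\rfloor\ge1$, and let $C'$ be a large constant.

> **Algorithm** Streaming-Fingerprint
>
> Input: A stream of samples from $p$.
>
> Output: A multiset distributed approximately as $F_s(p)$.
>
> 1. Set a pointer to $0$, and let $\mathcal T$ be the empty multiset of tags.
> 2. Read $\mathrm{Poi}(2s)$ fresh samples. Maintain the $k$ smallest distinct symbols seen that exceed the pointer, together with their counts.
> 3. Encode each retained count independently, and add the tags to $\mathcal T$.
> 4. If $k$ symbols were retained, move the pointer to the largest of them and go to Step 2.
> 5. Decode each tag in $\mathcal T$ independently, and output the nonzero values.
>
> Abort if the weight of $\mathcal T$ would exceed $C's$, or if the number of samples would exceed $C'(s+s^2/k)$.

*Proof of Theorem 16.* First ignore the abort rule. A symbol retained at the end of a round was never evicted during that round, so its count is exact.

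Let $X_j$ be the count of $j$ in the round in which the pointer reaches or passes $j$, or in the last round if that never happens. The counts for different pairs of a round and a symbol are independent. The round that supplies $X_j$ is determined by $X_1,\dots,X_{j-1}$. So the $X_j$ are independent $\mathrm{Poi}(2sp_j)$ variables.

The algorithm encodes exactly the nonzero $X_j$. By item 1 of Lemma 17 and Poisson thinning, its output has exactly the law of $F_s(p)$.

By item 2, the expected final weight of $\mathcal T$ is $O(s)$. There are at most $1+\sum_jX_j/k$ rounds, so by Wald's identity the expected number of samples is at most $2s(1+2s/k)$. By Markov's inequality, the algorithm aborts with probability at most $0.01$.

By Lemma 18, $\mathcal T$ can be stored in $O(s^{1/3})$ bits. The retained symbols, their counts, the pointer and the counters take $O(k\log(ns))$ bits. The total is at most $m$.

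For the consequence, reduce the error of the given tester to $0.1$ by repetition. Then apply Fact 2 and the simulation, with $s$ enlarged by a constant factor. ∎

## 6 Conclusions and Future Directions

The memory and communication tradeoffs that bipartite collisions achieve for uniformity hold for all label-invariant properties of one distribution, and they are optimal for this class up to logarithmic factors. Three questions remain.

**Dependence on the Loss in Distance.** Theorems 12 and 14 show that polynomial dependence on $1/\eta$ is necessary in the memory and in the communication. Our exponents are probably not optimal. Can the sample bound of Theorem 9 be made essentially independent of $\eta$, using only $\tilde O(1/\eta)$ bits of memory?

**Several Unknown Distributions.** Our results concern one unknown distribution. To cover closeness testing and its relatives, the splice would have to repair the mass of each distribution separately.

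**Optimality for Each Property.** Our bounds are tight in the worst case, but individual properties can be easier. Is there one family of testers that is nearly optimal for every label-invariant property at every memory budget?
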